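# Achievable regret bounds in partial monitoring: A characterization, square-root bounds, and the price of adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent regret bounds let a learner profit from benign outcome sequences. They are well developed for bandits, but for partial monitoring it has been open which of them are achievable. We settle this question, up to logarithmic factors, for all regular bounds that depend on the outcome counts. To any list of $M$ conditional regret guarantees we assign a one-round quantity, the *conflict coefficient*. It determines how much the guarantees must be relaxed for a single algorithm to meet all of them, within a factor $O(k^4M\log(kMT))$ for $k$ actions and $T$ rounds. We derive two consequences. First, every locally observable finite game has a smallest statistic $\Gamma$ for which $\tilde O(\sqrt{1+\Gamma})$ regret is possible. One algorithm therefore attains every achievable square-root bound, and it also has polylogarithmic regret in the stochastic regime. Second, we determine the Pareto frontier of variation-dependent bounds for a class of hard games that includes all weakly observable feedback graphs with losses in $\{0,1/2,1\}$. In these games, not knowing the variation costs a factor $\tilde\Theta(T^{1/5})$.

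## 1 Introduction

This study is concerned with adaptive regret bounds in partial monitoring (PM). In each of $T$ rounds, a learner picks one of $k$ actions and an opponent picks an outcome. The pair determines a loss, which stays hidden, and a feedback symbol, which the learner sees. Performance is measured by the regret against the best fixed action. Every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$, or $T$, and the last three cases are separated by local and global observability [3, 14].

*Data-dependent bounds* replace $T$ by a quantity that is small on benign sequences. In multi-armed bandits, the regret can be bounded by the square root of the best action's loss $L^*$ [1], of the quadratic variation $Q$ [4, 9], or of the sum $L_2$ of squared losses, which measures sparsity [4]. Bounds of this type can be obtained without knowing the quantity in advance. They can also be combined with logarithmic regret in the stochastic regime, which is called a *best-of-both-worlds* (BOBW) guarantee [20, 21].

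Much less is known in PM. Mitra and Gopalan [18] gave a bound of order $(QT)^{1/3}$ for hard games. They left open the extension to locally observable games and the corresponding lower bounds, and asked how far adaptivity can go in PM. The adaptive bound of Lattimore and Szepesvári [15] does not answer this, because it is expressed through quantities that the algorithm itself generates.

The difficulty is that a data-dependent bound makes many promises at once. Exploration that is affordable on one sequence may break the promise made for another, and the feedback may not reveal which sequence is being played. We therefore ask: *given a game and a collection of desired bounds, does a single algorithm attain them?* (Appendix A discusses further related work.)

### 1.1 Contribution of this study

We answer this question with a criterion that involves only one round of play. Our results are the following (see also Table 1).

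- (Section 4) We prove that the *conflict coefficient* characterizes which lists of guarantees can be met simultaneously (Theorem 1). The theorem holds for arbitrary outcome sets, and its constants depend on the game only through $k$. The upper bound is attained by an explicit algorithm.
- (Section 5) We identify all achievable square-root bounds in every finite game (Theorem 2). Knowing the statistic in advance never makes such a bound possible when it otherwise is not, and one BOBW algorithm attains all of them. In particular, $\tilde O(\sqrt{1+Q})$ is achievable in every locally observable game whose outcomes have distinct loss vectors.
- (Section 6) We give a one-parameter family of variation-dependent bounds for all globally observable games. We prove that it is the exact Pareto frontier whenever the game has a *blind tie* (Theorem 3). In these games the rate $(QT)^{1/3}$ requires either knowledge of $Q$ or an additive $\sqrt T$.

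**Table 1.** Regret bounds in PM, up to logarithmic factors and game-dependent constants. Our bounds involving $Q$ assume that outcomes have distinct loss vectors.

| Reference | Games | Bound | Optimality |
|---|---|---|---|
| Lattimore [11] | Finitely many actions | Worst case | Exponent of $T$ |
| **Ours (Thm. 1)** | Finitely many actions | Any list of guarantees | Within $O(k^4M\log(kMT))$ |
| Lattimore and Szepesvári [14] | Locally observable | $\sqrt T$ | Worst case |
| **Ours (Thm. 2)** | Locally observable | $\sqrt{1+\Gamma}\lesssim\sqrt{1+Q}$, with BOBW | Smallest square-root bound |
| Mitra and Gopalan [18] | Hard | $(QT)^{1/3}$, tuned with $Q$ | Left open |
| **Ours (Thm. 3)** | Globally observable | $R+\min\{Q,\,T/R+(QT)^{1/3}\}$ | Pareto frontier, given a blind tie |

## 2 Setup

This section defines the games and the bounds that we study.

**Notation.** Let $\mathcal P_d$ be the probability simplex in $\mathbb R^d$, $e_x$ a standard basis vector, $\mathbf 1$ the all-one vector, and $\mathbf 1_X$ the indicator vector of a set $X$. We write $H^2(P,P')=\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{P'(\sigma)})^2$. In results on finite games, $O(\cdot)$ and $\lesssim$ hide constants that depend on the game and on the statistic under consideration. The notation $\tilde O(\cdot)$ also hides powers of $\log T$.

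### 2.1 Partial monitoring

**Formulation.** A game has $k\ge2$ actions, an outcome set $\mathcal X$, losses $\mathcal L_{ax}\in[0,1]$, and feedback distributions $S_a(\cdot\mid x)$ on a finite set of symbols. The learner knows the game and a horizon $T\ge2$. The opponent secretly fixes a sequence $x_{1:n}$ of any length $n\le T$. In round $t$, the learner chooses $A_t$ and observes $\sigma_t\sim S_{A_t}(\cdot\mid x_t)$. The regret is
$$\mathsf{Reg}(x_{1:n})=\max_{b\in[k]}\mathbb E\Big[\sum_{t=1}^n(\mathcal L_{A_tx_t}-\mathcal L_{bx_t})\Big].$$

All distributions $u$ on $\mathcal X$ are finitely supported. We write $\mathcal L_{au}$ and $S_au$ for the mean loss and the feedback distribution under $u$. The gap of action $a$ is $\Delta_a(u)=\mathcal L_{au}-\min_b\mathcal L_{bu}$. For a finite family $U=(u_i)_i$, let
$$h_a(U)=\max_{i,i'}H^2(S_au_i,S_au_{i'}).$$

**Finite games.** In a *finite game*, $\mathcal X=[d]$ and the feedback is deterministic. Let $\ell_a\in\mathbb R^d$ be the $a$-th row of $\mathcal L$. Let $\chi_{a\sigma}\in\{0,1\}^d$ indicate the outcomes on which action $a$ returns $\sigma$. The count vector $N\in\mathbb R_+^d$ records how often each outcome occurs in $x_{1:n}$.

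The cell of action $a$ is $\mathcal C_a=\{u\in\mathcal P_d:\Delta_a(u)=0\}$. Actions $a,b$ are *neighbors* if both cells have dimension $d-1$ and their intersection has dimension $d-2$. In that case, let $\mathcal N_{ab}=\{f:\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_f\}$. For a set $\mathcal F$ of actions and a set $Y$ of outcomes, define
$$\mathcal E(\mathcal F,Y)=\operatorname{span}\big(\{\mathbf 1\}\cup\{\chi_{f\sigma}:f\in\mathcal F,\ \chi_{f\sigma}\text{ vanishes on }Y\}\big).$$
The game is *locally observable* if $\ell_a-\ell_b\in\mathcal E(\mathcal N_{ab},\emptyset)$ for all neighbors $a,b$. It is *globally observable* if the same holds with $[k]$ in place of $\mathcal N_{ab}$. Since $\sum_\sigma\chi_{f\sigma}=\mathbf 1$,
$$\mathcal E(\mathcal F,\{x\})=\mathcal E(\mathcal F,\emptyset)\quad\text{for every outcome }x.\tag{1}$$

**Corrupted stochastic regime.** In this regime the outcomes $x_t\sim u_t$ are independent, the $u_t$ are fixed in advance, and $\sum_t\|u_t-u^*\|_1\le C$. The distribution $u^*$ has a unique optimal action and smallest positive gap $\Delta_{\min}$. The expectation in the regret also covers the outcomes. The stochastic regime is the case $C=0$.

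### 2.2 Lists of guarantees

**Definition 1.** A *guarantee* is a pair $(c,\rho)$ of a cost function $c:\mathcal X\to[0,1]$ and a number $\rho\ge1$. A sequence is *admissible* for it if $\sum_tc(x_t)<1$. The *competitive ratio* of a list $\mathcal R=((c_j,\rho_j))_{j\in[M]}$ is
$$\mathsf{CR}(\mathcal R)=\inf_{\text{algorithms}}\ \max_{j\in[M]}\ \sup_{x_{1:n}\text{ admissible for }j}\frac{\mathsf{Reg}(x_{1:n})}{\rho_j}.$$

For example, $c=\mathbf 1_{X^c}$ expresses a bound for the subgame with outcomes $X$. The first-order bound $\sqrt{1+L^*}$ is, up to a constant, the list of $O(k\log T)$ guarantees $(\mathcal L_{b\cdot}/m,\sqrt m)$, where $b\in[k]$ and $m\le2T$ is a power of two. Throughout, powers of two are $1,2,4,\dots$.

Lists also cover general bounds. Call $\rho:\mathbb R_+^d\to[1,\infty)$ *$\kappa$-regular* if it is nondecreasing and $\rho(2N+\mathbf 1)\le\kappa\rho(N)$. The function may depend on $T$. Let $\mathsf{CR}(\rho)$ be the infimum over algorithms of $\sup_{x_{1:n}}\mathsf{Reg}(x_{1:n})/\rho(N)$.

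**Proposition 1.** For every $\kappa$-regular $\rho$ there is a list $\mathcal R$ of at most $(2+\log_2T)^d$ guarantees such that
$$\kappa^{-1}\mathsf{CR}(\rho)\le\mathsf{CR}(\mathcal R)\le\kappa^{\lceil\log_2d\rceil}\mathsf{CR}(\rho).$$

*Proof.* For each vector $m$ of powers of two not exceeding $2T$, take the cost $c(x)=1/(dm_x)$ and the bound $\rho(m)$. If each $m_x$ is the smallest power of two strictly above $N_x$, then the sequence is admissible and $\rho(m)\le\kappa\rho(N)$. Conversely, admissibility implies $N\le dm$, so $\rho(N)\le\kappa^{\lceil\log_2d\rceil}\rho(m)$. ∎

## 3 Preliminaries

This section collects two facts on finite games. The first is part of the classification theorem: a game that is not locally observable has minimax regret $\Omega(T^{2/3})$ [14, Theorem 1].

The second says that a family of distributions with no common optimal action must produce visible differences in the feedback. Its proof is in Appendix C.

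**Lemma 1.** Let $U=(u_i)_i$ be a finite family in $\mathcal P_d$ such that no action is optimal at every $u_i$. Then there are neighbors $a,b$ and a number $\mu\in(0,2]$ with the following properties.

(i) $\Delta_f(u_i)\le k\mu$ for all $f\in\mathcal N_{ab}$ and all $i$.

(ii) If $\ell_a-\ell_b\in\mathcal E(\mathcal F,Y)$, then $\max_{f\in\mathcal F}h_f(U)\gtrsim\mu^2/(\mu+u_i(Y^c))$ for all $i$.

## 4 Conflict coefficient and achievable guarantees

This section states the characterization and the algorithm behind it. We write $c(u)$ for the mean of a cost $c$ under $u$.

**Definition 2 (Conflict coefficient).** A *configuration* is a nonempty finite family $U=((j_i,u_i))_i$, where $j_i\in[M]$ and $u_i$ is a distribution on $\mathcal X$. Let
$$g_a(U)=\max_i\frac{\Delta_a(u_i)}{\rho_{j_i}},\qquad\delta(U)=\max_ic_{j_i}(u_i).$$
The *conflict coefficient* of $\mathcal R$ is
$$\Lambda(\mathcal R)=\sup_U\min_{a\in[k]}\frac{g_a(U)}{1/T+\delta(U)+h_a(U)}.\tag{2}$$

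**Remark.** The numerator is the largest fraction of an allowed regret that one play of $a$ uses up. The denominator adds three kinds of progress: time passes, a cost budget is consumed, or two candidates are told apart. Configurations with at most $k$ members suffice in (2). Indeed, keeping one maximizer of $g_a$ for each $a$ preserves the numerators and cannot increase the denominators.

**Theorem 1 (Characterization of achievable guarantees).** For every game and every list $\mathcal R$ of $M$ guarantees,
$$\frac{\Lambda(\mathcal R)}{32k^3}-1\ \le\ \mathsf{CR}(\mathcal R)\ \le\ 128\,kM\log(kMT)\max\{1,\Lambda(\mathcal R)\}.$$

The proof is in Appendix B. With Proposition 1, the theorem decides up to logarithmic factors whether any given regular bound is achievable in any given finite game. It also shows that conflicts are local: if every $k$ of the guarantees can be met together, then all of them can be met up to a factor $O(k^4M\log(kMT))$.

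**Algorithm.** We use exploration by optimization [15] with a log-barrier potential [11, 13]. A *hypothesis* $\theta=(j,b)$ consists of a guarantee and a comparator, so there are $K=kM$ hypotheses. Each has two coordinates, $(\theta,0)$ and $(\theta,1)$. Set $z_0=1/(KT)$ and define
$$z(\theta,r)=z_0\mathbf 1+e_{\theta,0}+(1+r)e_{\theta,1}\in\mathbb R^{2K},\qquad\Psi(z,y)=\sum_{i}(z_iy_i-\log y_i).$$
Here $r$ stands for the remaining cost budget.

Let $\mathcal D$ be the polytope of pairs $(p,G)$ such that $p\in\mathcal P_k$ and $G(a,\sigma)\in[p_a/3,\,p_a/z_0]^{2K}$ for all $a$ and $\sigma$. For $\beta>0$, $y\in(0,\infty)^{2K}$, $\theta=(j,b)$, $r\in[0,1]$, and $x\in\mathcal X$, define
$$
\begin{aligned}
J_y(p,G;\theta,r,x)={}&\frac{\sum_ap_a\mathcal L_{ax}-\mathcal L_{bx}}{\beta\rho_j}-\Psi\big(z(\theta,r),y\big)\\
&+\sum_{a:\,p_a>0}\sum_\sigma p_aS_a(\sigma\mid x)\,\Psi\Big(z\big(\theta,r-c_j(x)\big),\frac{G(a,\sigma)}{p_a}\Big).
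\end{aligned}
$$
The algorithm sets $\beta=32\max\{1,\Lambda(\mathcal R)\}$ and $y_1=\mathbf 1$. In round $t$, it does the following.

1. Choose $(p_t,G_t)\in\mathcal D$ minimizing $\sup_{\theta,r,x}J_{y_t}(p,G;\theta,r,x)$.
2. Draw $A_t\sim p_t$ and observe $\sigma_t$.
3. Set $y_{t+1}=G_t(A_t,\sigma_t)/p_{tA_t}$.

**Key elements of the proof.** Two features distinguish this algorithm from earlier uses of the method. First, every guarantee has its own learning rate $1/(\beta\rho_j)$, although all share one barrier. A guarantee with small $\rho_j$ therefore does not pay the penalty of one with large $\rho_j$.

Second, the remaining budget enters the potential even though the learner cannot observe it. A Lagrange multiplier would credit the consumption of a budget only in proportion to the probability of its hypothesis. The log-barrier credits it without this weight. This produces the unweighted maximum $\delta(U)$ in (2), which is the quantity that the lower bound can match.

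**Implementation.** The objective is affine in $r$, so for finite $\mathcal X$, step 1 is a convex program with $2K|\mathcal X|$ objective constraints. The value of $\Lambda$ is not needed either. Start with $\beta=32$, and double $\beta$ and reset $y$ whenever the optimal value exceeds $1/T$. The analysis in Appendix B.1 applies to each phase, and the total bound grows by a factor of at most four.

## 5 Square-root bounds in locally observable games

This section determines all square-root bounds of a finite game. A *statistic* is a function $B:\mathbb R_+^d\to\mathbb R_+$ that is nondecreasing, satisfies $B(\lambda N)=\lambda B(N)$ for $\lambda\ge0$, and is Hölder continuous on $[0,1]^d$. The standard examples are
$$L^*=\min_a\langle\ell_a,N\rangle,\qquad L_2=\sum_xN_x\|\mathcal Le_x\|^2,\qquad Q=\min_{\bar\ell\in[0,1]^k}\sum_xN_x\|\mathcal Le_x-\bar\ell\|^2.$$

For $X\subseteq[d]$, let $X_{ab}$ be the set of outcomes in $X$ at which both $a$ and $b$ are optimal.

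**Definition 3 (Quiet set).** A set $X\subseteq[d]$ is *quiet* if

- (Q1) some action is optimal at every outcome in $X$, and
- (Q2) $\ell_a-\ell_b\in\mathcal E(\mathcal N_{ab},X_{ab})$ for all neighbors $a,b$.

Condition (Q2) asks that neighbors can be compared using only symbols that never appear at their ties in $X$. Subsets of quiet sets are quiet, and $\emptyset$ is quiet exactly when the game is locally observable. For such games, define
$$\Gamma(N)=\min_{X\text{ quiet}}\sum_{x\notin X}N_x.$$

**Theorem 2 (Universal square-root bound).** Consider a finite game.

(I) If it is locally observable, then a single algorithm has regret $O(\sqrt{1+\Gamma(N)}\,\log^3T)$ on every sequence. In the corrupted stochastic regime, the same algorithm has regret
$$O\Big(\Big(\frac1{\Delta_{\min}}+\sqrt{\frac C{\Delta_{\min}}}\Big)\log^3T\Big).$$

(II) For every statistic $B$, the following are equivalent.

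- (a) For all $T$ and $m\ge0$, some algorithm tuned with $m$ has regret $\tilde O(\sqrt{1+m})$ whenever $B(N)\le m$.
- (b) For all $T$, some algorithm has regret $\tilde O(\sqrt{1+B(N)})$ on every sequence.
- (c) Every set $X$ with $B(\mathbf 1_X)=0$ is quiet.
- (d) The game is locally observable and $B\gtrsim\Gamma$.

The proof is in Appendix D. Condition (c) can be checked by linear algebra. For the standard statistics it reads as follows.

**Corollary 1.** In a finite game, a square-root bound is achievable

- in $L^*$ if and only if $\{x:\mathcal L_{ax}=0\}$ is quiet for every $a$;
- in $L_2$ if and only if $\{x:\mathcal Le_x=0\}$ is quiet;
- in $Q$ if and only if every set of outcomes sharing a loss vector is quiet.

By (1), singletons are quiet in every locally observable game. If the outcomes have distinct loss vectors, local observability is therefore necessary and sufficient for $\tilde O(\sqrt{1+Q})$ regret.

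Without distinctness it is not sufficient. Let the outcomes be $(y_1,y_2)\in\{0,1\}^2$, and let action $a\in\{1,2\}$ observe $y_a$ and lose $y_a-\min\{y_1,y_2\}$. This game is locally observable. However, every symbol appears on the zero-loss set $\{(0,0),(1,1)\}$, so none of the three bounds is achievable.

## 6 Variation-dependent bounds in globally observable games

This section shows that adaptation is no longer free in hard games. Let $V=n-\max_xN_x$ be the number of rounds in which the outcome differs from the most frequent one.

If the outcomes have distinct loss vectors, then $V$ and $Q$ agree up to constants. Centering at the most frequent loss vector gives $Q\le kV$. Conversely, any center is at least a constant distance from all but one of the loss vectors, so $Q\gtrsim V$.

**Definition 4 (Blind tie).** For an outcome $x$, let $\mathcal A$ be the set of actions optimal at $x$. Let $W$ be the set of outcomes on which every action in $\mathcal A$ returns the same symbol as on $x$. We call $x$ a *blind tie* if no action in $\mathcal A$ is best within $\mathcal A$ at every outcome in $W$.

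One example is the label-efficient game with loss vectors $(0,0,1)$, $(1,0,1)$, and $(0,1,1)$, in which the third action reveals the outcome and the others reveal nothing.

Every weakly observable feedback graph [2] with losses in $\{0,1/2,1\}^k$ is another. Such a graph has an action $a$ that is observed neither by itself nor by some $b\ne a$. The outcome that assigns loss $1/2$ to $a$ and $b$ and loss $1$ to the other actions is a blind tie.

For $1\le R\le\sqrt T$, define
$$\rho_R(m)=R+\min\Big\{m,\ \frac TR+(mT)^{1/3}\Big\}.$$

**Theorem 3 (Pareto frontier).** Consider a globally observable finite game.

(I) For every $R\in[1,\sqrt T]$, some algorithm has regret $O(\rho_R(V)\log^2T)$ on every sequence.

(II) Suppose that the game has a blind tie. Let $\rho\ge1$ be nondecreasing, and suppose that an algorithm has regret at most $\rho(V)$ on every sequence. Then $\rho(m)\gtrsim\rho_R(m)$ for all $m\in\{0,\dots,T\}$, where $R=\min\{\rho(0),\sqrt T\}$.

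**Corollary 2 (Price of adaptation).** Consider a globally observable finite game with a blind tie, and let $\rho^*(m)=1+\min\{m,(mT)^{1/3}\}$.

(i) If a bound $V\le m\le T$ is known, then one plus the minimax regret is $\tilde\Theta(\rho^*(m))$.

(ii) The smallest $\lambda$ for which one algorithm has regret at most $\lambda\rho^*(V)$ on every sequence is $\tilde\Theta(T^{1/5})$.

(iii) For $R\ge1$, regret $\tilde O((VT)^{1/3}+R)$ is achievable without knowing $V$ if and only if $R=\tilde\Omega(\sqrt T)$.

Both results are proved in Appendix E.

## 7 Conclusion and future work

We showed that the conflict coefficient characterizes the regret guarantees that one algorithm can meet in PM. It yields a smallest square-root bound for each locally observable game, and the frontier of variation-dependent bounds for games with a blind tie.

Several questions remain. The characterization does not cover bounds that depend on the order of the outcomes, such as path-length bounds, or on the identity of the comparator. Its overhead is linear in $M$, which is too large for variation bounds over a continuum of loss vectors. Finally, we have not optimized the powers of $k$ and $\log T$. Algorithms designed for BOBW alone have smaller logarithmic factors [19].

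## Appendix A: Additional related work

**One-round characterizations.** The closest work is that of Lattimore [11], who characterizes the worst-case regret exponent through a log-barrier information ratio. We take from it the unweighted measure of information, and the idea of stopping the lower-bound experiment once enough information has accumulated. Its standard-regret setting corresponds to a single guarantee with $c=0$. Decision-estimation coefficients give related results for adversarial and constrained environments [5, 6, 17]. These works seek one bound for a whole class of environments, whereas Theorem 1 treats different bounds under cumulative, unobserved costs.

**Limits of adaptivity.** Foster, Rakhlin, and Sridharan [7] posed the general achievability question for full-information learning. For bandits, Lattimore [10] determined the frontier of comparator-dependent bounds, and Gerchinovitz and Lattimore [8] proved data-dependent lower bounds. The example after Corollary 1 is in the spirit of their impossibility result for the effective loss range. First-order bounds for feedback graphs appear in [16, 22].

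## Appendix B: Proof of Theorem 1

### B.1 Upper bound

We use the elementary inequality
$$\Psi(z,y)\ge\sum_i(1+\log z_i),\quad\text{with equality when }y_i=1/z_i\text{ for all }i.\tag{3}$$

**Lemma 2.** If $\beta\ge32\max\{1,\Lambda\}$, then $\min_{\mathcal D}\sup_{\theta,r,x}J_y\le1/T$ for every $y$.

*Proof.* The function $p\,\Psi(z,G/p)$ is the perspective of a convex function, and $G/p$ stays in a compact subset of the positive orthant. Hence $J_y$ is convex and continuous on the compact convex set $\mathcal D$. By the minimax theorem, it suffices to fix a finitely supported law of $(\theta,r,x)$ and find $(p,G)$ with $\mathbb EJ_y\le1/T$.

Let $w_\theta$ be the probability of $\theta$, and let $u_\theta$ be the law of $x$ given $\theta$. Call $\theta$ *heavy* if $w_\theta\ge z_0$. At least one hypothesis is heavy. The pairs $(j,u_\theta)$ over heavy $\theta=(j,b)$ form a configuration $U$. Choose an action $a$ with
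$$g_a(U)\le\Lambda\big(1/T+\delta(U)+h_a(U)\big),$$
and put $p=e_a$.

Write $z=z(\theta,r)$ and $z'=z(\theta,r-c_j(x))$, and draw $\sigma\sim S_a(\cdot\mid x)$. Set $G_i(a,\sigma)=1/\mathbb E[z_i'\mid\sigma]$, using the value $1$ for symbols of probability zero, and set $G=0$ for the other actions. This is feasible because $z'_i\in[z_0,3]$.

*Regret term.* Hypotheses that are not heavy have total probability at most $Kz_0=1/T$, and $\rho_j\ge1$. The first term of $J_y$ therefore has mean at most
$$\frac{g_a(U)+1/T}{\beta}\le\frac{2/T+\delta(U)+h_a(U)}{32}.\tag{4}$$

*Potential terms.* Since $\Psi$ is affine in $z$, (3) bounds the mean of the other two terms by $\sum_iD_i$, where
$$D_i=\mathbb E\log\mathbb E[z_i'\mid\sigma]-\log\mathbb Ez_i.$$
Jensen's inequality and $z'\le z$ give $D_i\le0$ for all $i$.

Let $\theta=(j,b)$ be heavy. Then $\mathbb Ez_{\theta,1}\le z_0+2w_\theta\le3w_\theta$, so
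$$D_{\theta,1}\le\log\Big(1-\frac{w_\theta c_j(u_\theta)}{\mathbb Ez_{\theta,1}}\Big)\le-\frac{c_j(u_\theta)}3.$$

Next, let $\bar P$ be the law of $\sigma$ and let $P_\theta=S_au_\theta$. Put $\alpha=w_\theta/(w_\theta+z_0)\ge1/2$ and $P'=(1-\alpha)\bar P+\alpha P_\theta$. By Bayes' rule,
$$D_{\theta,0}=-\mathrm{KL}(\bar P\,\|\,P')\le-H^2(\bar P,P').$$
At each symbol of positive probability,
$$\big|\sqrt{P'}-\sqrt{\bar P}\big|=\frac{\alpha|P_\theta-\bar P|}{\sqrt{P'}+\sqrt{\bar P}}\ge\frac\alpha2\big|\sqrt{P_\theta}-\sqrt{\bar P}\big|.$$
Thus $D_{\theta,0}\le-H^2(\bar P,P_\theta)/16$. The triangle inequality for $H$ gives $\sum_{\theta\text{ heavy}}H^2(\bar P,P_\theta)\ge h_a(U)/2$. Altogether,
$$\sum_iD_i\le-\frac{\delta(U)}3-\frac{h_a(U)}{32}.$$
Adding (4) proves the lemma. ∎

Now fix a sequence admissible for guarantee $j$ and a comparator $b$. Let $\theta=(j,b)$ and $r_t=1-\sum_{s<t}c_j(x_s)\in(0,1]$. Apply Lemma 2 at $(\theta,r_t,x_t)$, take expectations, and sum over $t\le n$. The potential telescopes, so
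$$\frac{\mathbb E\sum_t(\mathcal L_{A_tx_t}-\mathcal L_{bx_t})}{\beta\rho_j}\le1+\Psi(z(\theta,1),\mathbf 1)-\mathbb E\,\Psi(z(\theta,r_{n+1}),y_{n+1}).$$
The initial potential is $2Kz_0+3\le5$. By (3), the final potential is at least $2K(1-\log(KT))$. Since $K\ge2$, the right-hand side is at most $4K\log(KT)$. Substituting the value of $\beta$ gives the upper bound. ∎

### B.2 Lower bound

Fix an algorithm and a configuration $U$ with at most $k$ members. Write
$$\phi_a=1/T+\delta(U)+h_a(U),\qquad\lambda=\min_a\frac{g_a(U)}{\phi_a},\qquad\eta=\frac1{16k}.$$
Under $\mathbb P_i$, let $x_1,\dots,x_T$ be i.i.d. with law $u_i$. Let $\tau$ be the first round in which $\sum_{t\le\tau}\phi_{A_t}\ge\eta$. Since $\phi_a\ge1/T$, we have $\tau\le T$.

*The members are hard to distinguish before $\tau$.* The algorithm's random seed and the symbols $\sigma_1,\dots,\sigma_{\tau-1}$ form a transcript that determines $A_1,\dots,A_\tau$. For a fixed seed, the possible transcripts are the leaves of a finite tree.

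At an internal node with action $a$, the laws of the next symbol under $\mathbb P_1$ and $\mathbb P_i$ have affinity $\sum_\sigma\sqrt{P(\sigma)P'(\sigma)}\ge1-h_a(U)/2$. By induction from the leaves, the affinity of the two transcript laws is at least
$$\min_{\text{paths}}\prod_{t<\tau}\big(1-h_{A_t}(U)/2\big)\ge1-\eta/2.$$
Averaging over the seed, their squared Hellinger distance is at most $\eta$. Every event $E$ determined by the transcript therefore satisfies
$$\sqrt{\mathbb P_i(E)}\ge\sqrt{\mathbb P_1(E)}-\sqrt\eta.\tag{5}$$

*Some member suffers large regret.* We always have $\sum_{t\le\tau}g_{A_t}(U)\ge\lambda\eta$. Hence at least one of the events
$$E_i=\Big\{\sum_{t\le\tau}\Delta_{A_t}(u_i)\ge\rho_{j_i}\lambda\eta/k\Big\}$$
occurs. Choose $i$ with $\mathbb P_1(E_i)\ge1/k$. By (5), $\mathbb P_i(E_i)\ge9/(16k)$.

*The budget lasts.* Let $\zeta$ be the first round in which $\sum_{t\le\zeta}c_{j_i}(x_t)\ge1$, with $\zeta=T$ if there is no such round. Let $m$ be the largest possible value of $\tau-1$. Then $m\,\delta(U)\le\eta$, and Markov's inequality gives
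$$\mathbb P_i(\zeta<\tau)\le\mathbb P_i\Big(\sum_{t\le m}c_{j_i}(x_t)\ge1\Big)\le\eta.$$
Thus $\mathbb P_i(E_i\cap\{\tau\le\zeta\})\ge1/(2k)$.

Let $b$ be optimal at $u_i$. The outcome $x_t$ is independent of the pair formed by $A_t$ and the event $\{\zeta\ge t\}$. Since gaps are nonnegative,
$$\mathbb E_i\sum_{t\le\zeta}(\mathcal L_{A_tx_t}-\mathcal L_{bx_t})=\mathbb E_i\sum_{t\le\zeta}\Delta_{A_t}(u_i)\ge\frac{\rho_{j_i}\lambda}{32k^3}.$$
The sequence $x_{1:\zeta-1}$ is admissible for $j_i$ and is generated independently of the learner. Removing round $\zeta$ changes the sum by at most $1\le\rho_{j_i}$. Some admissible sequence therefore has regret at least $\rho_{j_i}(\lambda/(32k^3)-1)$. Taking the supremum over $U$ completes the proof. ∎

## Appendix C: Basic facts on finite games

The connectivity argument and the two-point perturbation below are standard tools from the classification theorem; see [3] and [12, Chapter 37]. From here on, $\gamma\in(0,1]$ is the smallest positive value of $\Delta_a(e_x)$, with $\gamma=1$ if there is none.

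*Proof of Lemma 1.* Choose one action for each distinct full-dimensional cell that meets $\operatorname{conv}(U)$. Join two of these actions if they are neighbors and their common facet meets $\operatorname{conv}(U)$.

This graph is connected. To see this, take a convex neighborhood of $\operatorname{conv}(U)$, relatively open in $\mathcal P_d$, so small that it meets no further cell or common facet. Any two of the chosen cells have interior points in this neighborhood. A generic segment between such points avoids all intersections of cells of dimension at most $d-3$, so it traces a path in the graph.

For each edge $(a,b)$, consider the range $\max_{i,i'}\langle\ell_a-\ell_b,u_i-u_{i'}\rangle$. Let $\mu\le2$ be the largest range, with $\mu=0$ if there is no edge. The loss difference of an edge vanishes somewhere on $\operatorname{conv}(U)$, so its absolute value is at most $\mu$ at every $u_i$.

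Each $u_i$ has an optimal action in the graph, because the full-dimensional cells cover $\mathcal P_d$. By connectivity, every action in the graph has gap at most $k\mu$ at every $u_i$. The assumption on $U$ then forces $\mu>0$. Let $(a,b)$ be an edge attaining $\mu$.

For (i), let $f\in\mathcal N_{ab}$. The vector $\ell_f-\ell_a$ vanishes on $\mathcal C_a\cap\mathcal C_b$, which spans a hyperplane. Hence $\ell_f-\ell_a=\alpha(\ell_b-\ell_a)$ for some $\alpha$. Evaluating at interior points of $\mathcal C_a$ and $\mathcal C_b$ gives $\alpha\in[0,1]$. So $f$ inherits the gap bound of $a$ and $b$.

For (ii), fix a representation of $\ell_a-\ell_b$ in $\mathcal E(\mathcal F,Y)$. There are finitely many choices of $(a,b,\mathcal F,Y)$, so the coefficients are bounded by a constant of the game. Some $\chi_{f\sigma}$ in this representation must have range $D\gtrsim\mu$ over $U$. Its smallest value $P$ on $U$ is at most $u_i(Y^c)$ for every $i$. Therefore
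$$h_f(U)\ge\big(\sqrt{P+D}-\sqrt P\big)^2\ge\frac{D^2}{4(P+D)}\gtrsim\frac{\mu^2}{\mu+u_i(Y^c)}.\qquad∎$$

**Lemma 3.** Let $w_0,w\in\mathcal P_d$, and let $v$ satisfy $\langle\mathbf 1,v\rangle=0$ and $|v|\le w$ coordinatewise. For $0<\varepsilon\le\alpha\le1$, put $u=(1-\alpha)w_0+\alpha w$ and $u_\pm=u\pm\varepsilon v\in\mathcal P_d$. If $a$ and $b$ are optimal at $u$, then every action $f$ satisfies
$$\max_\pm\Delta_f(u_\pm)\ge\Delta_f(u)+\frac\varepsilon2|\langle\ell_a-\ell_b,v\rangle|$$
and, with $0/0=0$,
$$H^2(S_fu_+,S_fu_-)\le2\varepsilon^2\sum_\sigma\frac{\langle\chi_{f\sigma},v\rangle^2}{\langle\chi_{f\sigma},u\rangle}\le\frac{2\varepsilon^2}\alpha.$$

*Proof.* For the first claim, compare $f$ with $a$ at one of $u_\pm$ and with $b$ at the other, in the more favorable order, and average. For the second, use $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$, followed by $|v|\le w\le u/\alpha$. ∎

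**Lemma 4.** Let $\mathcal A$ be a nonempty set of actions, none of which is best within $\mathcal A$ at every outcome of a set $W$. Then there are $w\in\mathcal P_d$ supported on $W$, a vector $v$ as in Lemma 3, and actions $a,b$ that are both best within $\mathcal A$ at $w$, such that $\langle\ell_a-\ell_b,v\rangle\ne0$.

*Proof.* Let $w'$ be uniform on $W$, and let $a$ be best within $\mathcal A$ at $w'$. Pick $x\in W$ at which $a$ is not best within $\mathcal A$. On the segment from $w'$ to $e_x$, let $w$ be the last point at which $a$ is best. Then $w\ne e_x$, so its support is $W$. Some $b\in\mathcal A$ ties with $a$ at $w$ and is better beyond it. Take $v$ to be a small multiple of $e_x-w'$. ∎

## Appendix D: Proof of Theorem 2

### D.1 Part (I)

We apply Theorem 1 to the game with outcome set $\mathcal P_d$, in which outcome $u$ has losses $\langle\ell_a,u\rangle$ and feedback distributions $S_au$. This game contains both the original game and the corrupted stochastic regime. We use two kinds of guarantees.

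- For each quiet $X$ and each power of two $m\le2T$, take $c(u)=u(X^c)/m$ and $\rho=\sqrt m$.
- For each action $a^*$, each power of two $1/\Delta\le2T$, and each power of two $m\in[2,4T]$, take
$$c(u)=\frac1m\max_{b\ne a^*}\big(\Delta-\langle\ell_b-\ell_{a^*},u\rangle\big)_+,\qquad\rho=\frac1\Delta+\sqrt{\frac m\Delta}.$$

There are $M=O(\log^2T)$ guarantees. Every sequence of the original game is admissible for a guarantee of the first kind with $m\le2\Gamma(N)+1$.

In the corrupted stochastic regime we may assume $\Delta_{\min}\ge1/T$ and $C\le2T$. Let $a^*$ be optimal at $u^*$, and choose $\Delta\in(\Delta_{\min}/2,\Delta_{\min}]$ and $m\in(C,2C+2]$. Then $c(u_t)\le\|u_t-u^*\|_1/m$, so the sequence $(u_t)$ is admissible. It therefore suffices to prove $\Lambda\lesssim1$.

All costs are convex. Replacing each member of a configuration by its mean thus preserves gaps and feedback and cannot increase $\delta$. So we may take every $u_i$ to be a point of $\mathcal P_d$.

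If one action is optimal at all $u_i$, the ratio in (2) is zero. Otherwise take $a,b,\mu$ from Lemma 1, and let $f$ maximize $h_f(U)$ over $\mathcal N_{ab}$. Write $h=h_f(U)$ and $\delta=\delta(U)$. By Lemma 1(i), it is enough to show that
$$\mu\lesssim\rho_{j_i}(h+\delta)\quad\text{for every }i.\tag{6}$$

*Guarantees of the first kind.* Let $a^\circ$ be optimal throughout $X$. Then
$$k\mu\ge\langle\ell_a-\ell_{a^\circ},u_i\rangle\ge\gamma\,u_i\big(\{x\in X:\Delta_a(e_x)>0\}\big)-u_i(X^c),$$
and the same holds for $b$. Hence
$$u_i(X_{ab}^c)\lesssim\mu+u_i(X^c)\le\mu+m\delta.$$
By (Q2) and Lemma 1(ii), $\mu^2\lesssim h(\mu+m\delta)$. It follows that
$$\mu\lesssim h+\sqrt{mh\delta}\lesssim\sqrt m\,(h+\delta).$$

*Guarantees of the second kind.* Local observability and Lemma 1(ii) with $Y=\emptyset$ give $h\gtrsim\mu^2$. One of $a,b$ differs from $a^*$, say $b$. Then
$$\Delta-m\delta\le\langle\ell_b-\ell_{a^*},u_i\rangle\le k\mu.$$
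If $\mu\ge\Delta/(2k)$, then $\mu\lesssim\mu^2/\Delta\lesssim h/\Delta$. Otherwise $\delta\ge\Delta/(2m)$, and
$$\mu\le\sqrt{m/\Delta}\,(\mu^2+\Delta/m)\lesssim\sqrt{m/\Delta}\,(h+\delta).$$
This proves (6). ∎

### D.2 Part (II)

**Lemma 5.** Suppose that the game is locally observable and that $X$ is not quiet. For all sufficiently large $T$, every algorithm has regret $\gtrsim\sqrt T$ on some sequence with fewer than $T^{3/4}$ outcomes outside $X$.

*Proof.* Consider the single guarantee $(T^{-3/4}\mathbf 1_{X^c},1)$. By Theorem 1, it suffices to find a configuration $U=(u_+,u_-)$ in which every action has ratio $\gtrsim\sqrt T$. Set $\varepsilon=T^{-1/2}$.

*Suppose that (Q1) fails.* Apply Lemma 4 with $\mathcal A=[k]$ and $W=X$, and then Lemma 3 with $\alpha=1$. We obtain $\delta(U)=0$, $g_f(U)\gtrsim\varepsilon$, and $h_f(U)\le2/T$ for every $f$, as required.

*Suppose that (Q2) fails for $a,b$.* Local observability implies $X_{ab}\ne\emptyset$. Let $w_0$ be uniform on $X_{ab}$, and let $w$ lie in the relative interior of $\mathcal C_a\cap\mathcal C_b$. This facet separates two full-dimensional cells, so $w$ has full support. The actions optimal at $w$ are exactly those in $\mathcal N_{ab}$, since a nonnegative linear function that vanishes at $w$ vanishes on the whole facet.

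Choose $v\perp\mathcal E(\mathcal N_{ab},X_{ab})$ with $\langle\ell_a-\ell_b,v\rangle\ne0$ and $|v|\le w$. Apply Lemma 3 with $\alpha=T^{-1/4}\le1/2$. Since $u_\pm(X^c)\le\alpha$, we have $\delta(U)\le1/T$. There are two kinds of actions.

- Let $f\in\mathcal N_{ab}$. A symbol with $\langle\chi_{f\sigma},v\rangle\ne0$ must appear on $X_{ab}$, so its probability under $u$ is at least $1/(2d)$. Hence $h_f(U)\lesssim1/T$, while $g_f(U)\gtrsim T^{-1/2}$.
- Let $f\notin\mathcal N_{ab}$. Then $g_f(U)\ge\Delta_f(u)\ge\alpha\Delta_f(w)\gtrsim T^{-1/4}$, while $h_f(U)\le2T^{-3/4}$.

In both cases the ratio is $\gtrsim\sqrt T$. ∎

The implication (b)⇒(a) is immediate, and (d)⇒(b) follows from Part (I).

*(a)⇒(c).* Since $B(N)\le TB(\mathbf 1)$, statement (a) gives minimax regret $\tilde O(\sqrt T)$. The game is therefore locally observable.

Let $B(\mathbf 1_X)=0$, and let $\omega>0$ be a Hölder exponent of $B$. Any sequence with fewer than $T^{3/4}$ outcomes outside $X$ satisfies
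$$B(N)\le T\,B\big(\mathbf 1_X+T^{-1/4}\mathbf 1_{X^c}\big)\lesssim T^{1-\omega/4}.$$
By (a), some algorithm has regret $o(\sqrt T)$ on all these sequences. Lemma 5 shows that $X$ is quiet.

*(c)⇒(d).* Since $B(0)=0$, the empty set is quiet, so the game is locally observable. Let $\Gamma(N)>0$ and put $X=\{x:N_x\ge\Gamma(N)/d\}$. Then $\sum_{x\notin X}N_x<\Gamma(N)$, so $X$ is not quiet and $B(\mathbf 1_X)>0$. There are only finitely many sets $X$, so
$$B(N)\ge\frac{\Gamma(N)}d\,B(\mathbf 1_X)\gtrsim\Gamma(N).\qquad∎$$

## Appendix E: Proofs of the results in Section 6

### E.1 Theorem 3, Part (I)

For each outcome $x$ and each power of two $m\le2T$, take the guarantee $(\mathbf 1_{\{x\}^c}/m,\rho_R(m))$. There are $O(\log T)$ of them. Every sequence is admissible for one with $\rho_R(m)\le2\rho_R(V)$. By Theorem 1, it suffices to prove $\Lambda\lesssim1$.

Fix a configuration $U$ whose $i$-th member has parameters $(x_i,m_i)$, and let $m_1$ be the smallest $m_i$. Write $\rho_i=\rho_R(m_i)$ and $\phi=1/T+\delta(U)$. Then $u_i(\{x_i\}^c)\le m_i\phi$.

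We may assume that no action is optimal at all $u_i$, and take $a,b,\mu$ from Lemma 1. Let $f$ maximize $h_f(U)$ over all actions. Global observability, (1), and Lemma 1(ii) give
$$h_f(U)\gtrsim\max\Big\{\mu^2,\ \frac{\mu^2}{\mu+m_1\phi}\Big\}.$$
Also $g_f(U)\le1/\rho_1\le1$. Hence $f$ has bounded ratio in (2) if either $\mu\ge\gamma/(2k)$ or $\mu^2\ge(\mu+m_1\phi)/\rho_1$.

Suppose that neither holds. We show that $a$ has bounded ratio by bounding its gap in two ways.

First, $\mu\le1/\rho_1+\sqrt{m_1\phi/\rho_1}$. We have $1/\phi\le T$, $\rho_1\ge R$, $\rho_1\ge\min\{m_1,(m_1T)^{1/3}\}$, and $\sqrt T\le T/R$. Therefore, for every $i$,
$$\frac{\Delta_a(u_i)}{k\phi}\le\frac\mu\phi\le\frac TR+\sqrt{\frac{m_1T}{\rho_1}}\le\frac{2T}R+(m_iT)^{1/3}.$$

Second, $|\Delta_a(u_i)-\Delta_a(e_{x_i})|\le2m_i\phi$. If $a$ is optimal at $x_i$, this gives $\Delta_a(u_i)\le2m_i\phi$. If not, then $\Delta_a(e_{x_i})\ge\gamma$ and $\Delta_a(u_i)\le k\mu<\gamma/2$. Hence $2m_i\phi>\gamma/2>\Delta_a(u_i)$ in this case too.

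Together, the two bounds give $\Delta_a(u_i)\lesssim\phi\rho_i$ for all $i$. That is, $g_a(U)\lesssim\phi$. ∎

### E.2 Theorem 3, Part (II)

The claim is trivial for $m=0$ and for bounded $T$, so let $m\ge1$ and let $T$ be large. Let $x$ be a blind tie with sets $\mathcal A$ and $W$. The algorithm meets the guarantees $(\mathbf 1_{\{x\}^c}/(j+1),\rho(j))$ for $j\in\{0,m\}$. By Theorem 1, their conflict coefficient is at most $64k^3$.

Take $w,v,a,b$ from Lemma 4, and apply Lemma 3 with $w_0=e_x$ and $0<\varepsilon\le\alpha\le\gamma m/(4T)$. At $u$, every action outside $\mathcal A$ loses at least $\gamma/2$ more than $a$. Thus $a$ and $b$ are optimal at $u$, as Lemma 3 requires.

Assign guarantee $m$ to $u_+$ and $u_-$. These distributions are supported on $W$ and put mass at most $\alpha$ outside $x$. Hence $\delta(U)\le1/T$, and
$$
\begin{aligned}
f\in\mathcal A:&\quad g_f(U)\gtrsim\varepsilon/\rho(m),&&h_f(U)=0;\\
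f\notin\mathcal A:&\quad g_f(U)\gtrsim1/\rho(m),&&h_f(U)\le2\varepsilon^2/\alpha.
\end{aligned}
$$

*One guarantee.* Choose $\alpha=\gamma m/(4T)$ and $\varepsilon=\min\{\alpha,(\alpha/T)^{1/3}\}$. Then $\varepsilon^2/\alpha\le1/(\varepsilon T)$, so every action has ratio $\gtrsim\varepsilon T/\rho(m)$. Therefore
$$\rho(m)\gtrsim\varepsilon T\gtrsim\min\{m,(mT)^{1/3}\}.\tag{7}$$

*Two guarantees.* We next show that
$$\rho(m)\gtrsim\min\{m,T/R\}.\tag{8}$$
If $\rho(0)\ge\sqrt T$, this follows from monotonicity. Otherwise $R=\rho(0)$. Choose $\varepsilon=\alpha=\min\{\gamma m/(4T),c_0/R\}$ for a small constant $c_0$, and add the member $e_x$ with guarantee $0$.

The estimates for $\delta(U)$ and for $f\in\mathcal A$ remain valid. The three distributions are within $2\alpha$ of each other in $\ell_1$-norm, so $h_f(U)\le2\alpha$ for every $f$. An action $f\notin\mathcal A$ now has $g_f(U)\ge\gamma/R$, so its ratio is at least
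$$\frac{\gamma}{R(2/T+2\alpha)}\ge\frac{\gamma}{2/\sqrt T+2c_0}.$$
This exceeds $64k^3$ when $c_0$ is small and $T$ is large. Some action in $\mathcal A$ must therefore have ratio at most $64k^3$. This gives $\rho(m)\gtrsim\varepsilon T$, which is (8).

Combining (7), (8), and $\rho(m)\ge R$ proves the claim. ∎

**Remark.** This lower bound also holds if only sequences of length exactly $T$ are allowed. For the configurations above, the comparator used in Appendix B.2 lies in $\mathcal A$. Padding a sequence with $x$ preserves admissibility and cannot reduce the regret against that comparator.

### E.3 Corollary 2

(i) For the upper bound, use Theorem 3(I) with $R=1$ if $m\le\sqrt T$, and with $R=\sqrt T$ otherwise. For the lower bound, suppose that an algorithm has regret at most $r\in[0,T]$ whenever $V\le m$. Apply Theorem 3(II) to the function that equals $1+r$ up to $m$ and $1+T$ beyond it, and note that $\rho_R\ge\rho^*$.

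(ii) We have
$$\min\{m,T^{4/5}\}\le m^{1/3}T^{8/15}=T^{1/5}(mT)^{1/3}.$$
Hence $\rho_R\lesssim T^{1/5}\rho^*$ for $R=T^{1/5}$, which gives the upper bound. Conversely, suppose that $\lambda\rho^*$ is achieved with $1\le\lambda\le\sqrt T$. Theorem 3(II) at $m=\lfloor T/\lambda\rfloor$ gives $\lambda(T^2/\lambda)^{1/3}\gtrsim T/\lambda$. Thus $\lambda\gtrsim T^{1/5}$.

(iii) Sufficiency is Theorem 3(I) with parameter $\sqrt T$. For necessity, suppose that $\lambda((VT)^{1/3}+R)$ is achieved for a polylogarithmic $\lambda\ge1$, and put $R'=\lambda R$. If $R'>\sqrt T$, there is nothing to prove. Otherwise, Theorem 3(II) at $m=\lfloor T/R'\rfloor$ gives
$$T/R'\lesssim\lambda(T^2/R')^{1/3}+R'.$$
Hence $R'\gtrsim\sqrt T/\lambda^{3/2}$, and $R=\tilde\Omega(\sqrt T)$. ∎
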